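# On the Key Rate Needed for Full-Rate Secrecy over the 2-User Gaussian Z-Interference Channel with Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian Z-interference channel with a shared key, the message of the interfering user (user 2) can be protected by the key or by artificial noise from user 1. This paper asks at what exchange rate one resource replaces the other. Under weak interference (INR ≤ SNR₂), the least key rate with which user 2 can secretly send at its interference-free capacity, while user 1 sends at any feasible rate $R_1$, is shown to be exactly
$$-\tfrac12\log\Big(1-\frac{\mathrm{INR}\cdot 2^{2R_1}}{1+\mathrm{SNR}_1+\mathrm{INR}}\Big).$$
On an explicit range of $R_1$, each missing key bit costs user 2 exactly one bit, which determines that part of the boundary of the secrecy capacity region for every key rate. Under weak interference, this law holds for all key rates and all $R_1$ up to the treating-interference-as-noise rate if and only if $\mathrm{INR}\le(\mathrm{SNR}_2/(1+\mathrm{SNR}_2))^2$. For all nonzero gains and powers, secrecy leaves the whole capacity region unchanged if and only if the key rate is at least $\frac12\log(1+\min\{\mathrm{INR},\mathrm{SNR}_2\})$. The converses rest on a new form of the Shannon–Stam inequality, for two summands that share a Gaussian noise component.

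## I. Introduction

A one-time pad spends one key bit per message bit [2]. Over a degraded wiretap channel, full-rate transmission needs only as much key as the eavesdropper's channel leaks [3], [4]. In an interference channel the leakage is not fixed, because the other transmitter can reduce it by jamming its own receiver. That transmitter pays with its own rate.

Somalatha and Mohapatra [1] studied the Gaussian Z-interference channel (Z-IC) with a key of finite rate shared by the interfering pair. Their schemes use both the key and artificial noise. This raises the question studied here: *if user 1 keeps rate $R_1$, how much key does user 2 need in order to lose nothing to secrecy, and what does it lose when the key is shorter?*

Approximate capacity results cannot answer this. Under weak interference, it turns out that a change of half a bit in $R_1$ can move the required key rate from below half a bit to $\frac12\log(1+\mathrm{INR})$. An exact converse is needed, and it must cover every form of jamming, including jamming with codebooks or lattices.

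### A. Related work

Without a key, Li, Yates and Trappe [5] characterized the secrecy capacity region of the Gaussian Z-IC within one bit under weak interference. Tang et al. [6] bounded the secrecy rate when the second transmitter is only a helper. Artificial noise for interference channels appears in [7], and Bustin et al. [8] showed that randomization at the non-confidential transmitter enlarges the region of the Z-IC. Transmitter cooperation is treated in [9].

With a key, [1] gives inner and outer bounds. Consider the point that attains the sum capacity without secrecy [10] in the symmetric weak-interference channel. The outer bounds of [1] demand a key rate of $\frac12\log(1+\mathrm{INR}/(1+\mathrm{SNR}))$ there, which is less than half a bit. The true requirement is shown below to be $\frac12\log(1+\mathrm{INR})$.

The converse needs a lower bound on the entropy of a sum whose two parts overlap in a Gaussian noise. The entropy power inequality [11] does not allow overlap. Its subset versions [12] allow it, but are not tight in this configuration. Courtade's inequality [13] bounds the entropy of such a sum from above. Polyanskiy and Wu [14] showed that interference from a nearly capacity-achieving code acts almost like Gaussian noise. Their error is of the order of the square root of the rate deficit, whereas a bit-for-bit law needs a linear error. Gaussian optimality also cannot be taken for granted in interference problems [15].

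### B. Contributions

1. A Shannon–Stam inequality with shared Gaussian noise is proved in every dimension (Theorem 3).
2. Under weak interference, the least key rate that lets user 2 send at full rate is found for every feasible $R_1$ (Theorem 6). It is attained by a special case of the scheme in [1].
3. Under weak interference, the largest secret rate of user 2 is found for every key rate on an explicit range of $R_1$. The resulting formula is shown to fail on another explicit range. Together these identify the weak-interference channels for which it holds up to the treating-interference-as-noise rate (Theorem 7).
4. For both weak and strong interference, the key rate at which secrecy costs nothing anywhere in the capacity region is found (Theorem 8).

All converses remain valid if transmitter 1 also knows the key.

## II. System Model

The model is that of [1], with nonzero gains and powers. After rescaling,
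$$Y_1=X_1+X_2+Z_1,\qquad Y_2=X_2+\sqrt\sigma\,Z_2, \tag{1}$$
where $Z_1,Z_2$ are standard Gaussian and $\sigma=h_{21}^2/h_{22}^2$ is the squared ratio of the cross gain to the direct gain of user 2. The power constraints are $E|X_1^n|^2\le nP_1$ and $E|X_2^n|^2\le nq$. Thus
$$P_1=\mathrm{SNR}_1,\qquad q=\mathrm{INR},\qquad P_2\triangleq q/\sigma=\mathrm{SNR}_2 .$$
Interference is *weak* if $\sigma\le1$ and *strong* otherwise.

The messages $W_1,W_2$ and the key $K$ are independent and uniform. The key takes at most $2^{nR_K}$ values and is known to transmitter 2 and receiver 2. Both encoders may use unlimited, independent private randomness.

A pair $(R_1,R_2)$ is achievable if there are codes of rates at least $R_i-\epsilon_n$, with error probabilities at most $\epsilon_n$ and $I(W_2;Y_1^n)\le n\epsilon_n$. Here $\epsilon_n$ denotes a sequence tending to zero, which may change from line to line. The set of achievable pairs is $\mathcal C(R_K)$. The capacity region without secrecy is $\mathcal C_\infty$.

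Rates are in bits and $C(x)=\frac12\log(1+x)$. Put
$$\bar R=C\Big(\frac{P_1}{1+q}\Big),\qquad \omega=\frac{P_2}{1+P_2}=\frac q{q+\sigma}.$$
For $\sigma\le1$, the pair $(\bar R,C(P_2))$ attains the sum capacity without secrecy [10]. Hence user 2 can send at its full rate $C(P_2)$ only if $R_1\le\bar R$. For $0\le R_1\le\bar R$, define
$$p(R_1)=(1+P_1+q)2^{-2R_1}-q\in[1,1+P_1],\qquad z(R_1)=\frac{q}{p(R_1)}. \tag{2}$$
If user 1 spends all its spare power on Gaussian jamming, $p$ is the total noise power at receiver 1, and $z$ is the signal-to-noise ratio at which that receiver overhears user 2.

## III. Achievable Schemes

### A. Artificial noise with a keyed wiretap code

The first result is not new. It combines the keyed wiretap code of [3], [4] with channel prefixing [7], and is stated for blocks of $k$ channel uses.

**Theorem 1.** *Let $\sigma\le1$. Let $(V,X_1^k)$ be independent of $X_2^k$, with both inputs satisfying the power constraints. Then $\mathcal C(R_K)$ contains all nonnegative pairs with*
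$$kR_1\le I(V;Y_1^k),\qquad kR_2\le I(X_2^k;Y_2^k)-\big[I(X_2^k;Y_1^k|V)-kR_K\big]^+ .$$

*Proof.* Treat $k$ channel uses as one letter. Transmitter 1 uses a random codebook for $V$ and generates $X_1^k$ from $V$ letter by letter. Receiver 1 treats user 2 as noise.

Transmitter 2 uses a random codebook of rate just below $I(X_2^k;Y_2^k)$, indexed by $(M,L)$, and receiver 2 decodes both indices. The rate of $L$ is just above $I(X_2^k;Y_1^k|V)$, or $L$ is the whole index if that rate is not available. For uniform $L$, the wiretap coding theorem [16] gives $I(M;Y_1^n)=o(n)$, even if receiver 1 is given the $V$-codeword.

Put message bits in $M$. Fill $L$ with further message bits under a one-time pad as far as the key lasts, and then with private random bits. Then $L$ is uniform and independent of $W_2$, so $I(W_2;Y_1^n)=I(M;Y_1^n)$. ∎

Take $k=1$ and Gaussian inputs. Let $X_1$ be the sum of $V$, of variance $1+P_1-p$, and independent noise of variance $p-1$. This gives the following special case of [1, Corollary 1].

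**Corollary 1.** *For $\sigma\le1$ and $0\le R_1\le\bar R$, the pair $(R_1,R_2^G)$ is achievable, where*
$$R_2^G=C(P_2)-\big[C(z(R_1))-R_K\big]^+ . \tag{3}$$

### B. A two-slot scheme

The rate (3) is not always optimal. The next scheme varies the powers over two slots and lets user 1 water-fill, in the manner of Costa's scheme for the Z-IC without secrecy [17].

**Theorem 2.** *Let $\sigma\le1$, $0<R_1<\bar R$ and $z=z(R_1)$. If $R_K<C(z)$ and $z>\omega^2$, then $(R_1,R_2)$ is achievable for some $R_2>R_2^G$.*

*Proof.* Put $p=p(R_1)$, $t=p+q$, $b=q+\sigma$ and $s=tb^2/(p^2+b^2)$. For small $\varepsilon>0$, let
$$t_\pm=te^{\pm\varepsilon},\qquad q_\pm=q\pm\varepsilon s,\qquad p_\pm=t_\pm-q_\pm .$$
Apply Theorem 1 with $k=2$ and independent Gaussian components. In slot $\pm$, user 2 has power $q_\pm$, the artificial noise has power $p_\pm-1$, and $V$ has power $1+P_1+q-t_\pm$. These are positive because $0<R_1<\bar R$. The average powers are $P_1$ and $q$, and user 1 gets exactly $R_1$ because $t_+t_-=t^2$.

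Since $R_K<C(z)$, the bracket in Theorem 1 stays positive for small $\varepsilon$. In nats, the rate of user 2 therefore exceeds $R_2^G$ by
$$\frac14\sum_\pm\ln\frac{p_\pm(q_\pm+\sigma)}{pb}
=\frac{\varepsilon^2}4\Big[\frac tp-\frac{(t-s)^2}{p^2}-\frac{s^2}{b^2}\Big]+O(\varepsilon^3)
=\frac{\varepsilon^2\,t\,(b^2-pq)}{4p(p^2+b^2)}+O(\varepsilon^3).$$
Finally, $b^2>pq$ is equivalent to $z>\omega^2$. ∎

## IV. Outer Bounds

### A. An entropy inequality with shared noise

Natural logarithms are used up to the end of the proof of Theorem 3. For random vectors in $\mathbb R^n$, write $\langle U,V\rangle=E[U\cdot V]$ and $\|U\|^2=\langle U,U\rangle$. Let $D_s(U)$ be the relative entropy of the law of $U$ with respect to $\mathcal N(0,sI)$.

Four standard facts are used. In them, $V$ has a finite second moment, $G$ is an independent standard Gaussian vector, $H=V+\sqrt s\,G$ with $s>0$, and $\rho_H=\nabla\ln f_H(H)$ is the score of $H$.

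- **(F1)** [11], [18]. One has $E\rho_H=0$, $\langle\rho_H,H\rangle=-n$, $E[V|H]=H+s\rho_H$ and $\frac d{ds}h(H)=\frac12\|\rho_H\|^2$. If $B$ is independent of $H$, then $E[\rho_H|H+B]=\rho_{H+B}$.
- **(F2)** [18]. The information $I(V;\sqrt\varepsilon V+G)$ is at most $\frac\varepsilon2\operatorname{tr}\operatorname{Cov}V$, and equals this up to $o(\varepsilon)$ as $\varepsilon\downarrow0$.
- **(F3)** [19], [20]. If $V_j\to V$ weakly with bounded second moments, then $h(V_j+\sqrt s\,G)\to h(H)$.
- **(F4)** [21]. If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\sqrt\sigma I$, and $EF(G)=0$, then $\|E[F(G)|G']\|^2\le\sigma\|F(G)\|^2$.

**Theorem 3.** *Let $0<\sigma\le1$, $p\ge1$ and $q>0$. Let $A,X,Z_0,Z'$ be independent vectors in $\mathbb R^n$ with zero means and finite second moments, where $Z_0\sim\mathcal N(0,\sigma I)$ and $Z'\sim\mathcal N(0,(1-\sigma)I)$. Put $Z=Z_0+Z'$ and*
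$$N=A+Z,\qquad Y=X+Z_0,\qquad T=A+X+Z .$$
*Then*
$$(p+q)\,D_{p+q}(T)\le p\,D_p(N)+(q+\sigma)\Big(1+\frac{\sigma p}q\Big)D_{q+\sigma}(Y). \tag{4}$$

*Proof.* Put $t=p+q$, $b=q+\sigma$, $\ell=p-1$, $w=1+\sigma p/q$ and $c=bw/p$. Fix $\lambda\in(0,1)$ and let $m=\lambda t/p$. It suffices to show that
$$\Phi(A,X)\triangleq D_p(N)+cD_b(Y)-mD_t(T)\ge0,$$
and then to let $\lambda\uparrow1$. We show that $\Phi$ has a minimizer and that $D_t(T)=0$ there.

**Step 1: a minimizer exists.** Since $A$ and $X$ are independent and centred,
$$\Phi=-h(N)-c\,h(Y)+m\,h(T)+\frac{\mu_1}2\|A\|^2+\frac{\mu_2}2\|X\|^2+\text{const}, \tag{5}$$
where
$$\mu_1=\frac1p-\frac mt=\frac{1-\lambda}p>0,\qquad \mu_2=\frac cb-\frac mt=\frac{w-\lambda}p>0 .$$
The entropies $h(N)$ and $h(Y)$ grow at most logarithmically in the second moments, and $h(T)\ge h(Z)$. So $\Phi$ is bounded below, and a minimizing sequence has bounded second moments. Pass to a weakly convergent subsequence. The limits are centred by uniform integrability, the entropies converge by (F3), and second moments are lower semicontinuous. Hence the limit is a minimizer.

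From now on $(A,X)$ is this minimizer, and $\Sigma=\operatorname{Cov}A$.

**Step 2: three perturbations.**

*Scaling.* Replace $A$ by $(1+\varepsilon)A$. Since $h((1+\varepsilon)A+Z)=n\ln(1+\varepsilon)+h(A+Z/(1+\varepsilon))$, (F1) shows that $h(N)$ has derivative $n-\|\rho_N\|^2=-\langle\rho_N,A\rangle$ at $\varepsilon=0$. The function $\ln f_T(x)+|x|^2/2$ is convex, so
$$h(T+\varepsilon A)\le-E\ln f_T(T+\varepsilon A)\le h(T)-\varepsilon\langle\rho_T,A\rangle+\tfrac12\varepsilon^2\|A\|^2 .$$
Use minimality for both signs of $\varepsilon$, and argue in the same way for $X$. This gives
$$\langle\rho_N,A\rangle-m\langle\rho_T,A\rangle=-\mu_1\operatorname{tr}\Sigma,\qquad
c\langle\rho_Y,X\rangle-m\langle\rho_T,X\rangle=-\mu_2\|X\|^2. \tag{6}$$

*Adding noise.* Add an independent $\mathcal N(0,\varepsilon I)$ vector to $A$ or to $X$. By (F1) and minimality,
$$\|\rho_N\|^2-m\|\rho_T\|^2\le\mu_1n,\qquad c\|\rho_Y\|^2-m\|\rho_T\|^2\le\mu_2n. \tag{7}$$

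*Conditioning.* Let $O=\sqrt\varepsilon A+G$, with $G$ an independent standard Gaussian vector. Almost every conditional law of $A$ given $O$, once recentred, is a competitor to $A$. Averaging (5) over $O$ gives
$$I(O;N)-mI(O;T)\ge\frac{\mu_1}2\|E[A|O]\|^2 .$$
Comparison with the best linear estimator gives $\|E[A|O]\|^2\ge\varepsilon\operatorname{tr}[\Sigma^2(I+\varepsilon\Sigma)^{-1}]$.

Write $A_N=E[A|N]$ and $A_T=E[A|T]$. We have $I(O;N)=I(O;A)-I(O;A|N)$. By (F2) and dominated convergence, this equals $\frac\varepsilon2\|A_N\|^2+o(\varepsilon)$. The same holds with $T$ in place of $N$. Therefore
$$\|A_N\|^2-m\|A_T\|^2\ge\mu_1\operatorname{tr}\Sigma^2. \tag{8}$$

**Step 3: consequences for the scores.** Define
$$\varphi=N+p\rho_N=A_N+\ell\rho_N,\qquad \psi=Y+b\rho_Y=E[X|Y]+q\rho_Y .$$
Both $T=N+X$ and $T=Y+(A+Z')$ are sums of independent terms, and $A-N-T$ and $X-Y-T$ are Markov chains. By (F1),
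$$u\triangleq E[\varphi|T]=A_T+\ell\rho_T,\qquad v\triangleq E[\psi|T]=E[X|T]+q\rho_T .$$
Since $E[A+X|T]=T+\rho_T$,
$$r\triangleq u+v=T+t\rho_T .$$
Independence and centring also give
$$\langle\varphi,N\rangle=\langle u,T\rangle=\operatorname{tr}\Sigma-n\ell,\qquad
\langle\psi,Y\rangle=\langle v,T\rangle=\|X\|^2-nq. \tag{9}$$

By (9), and then by (6) and (7),
$$\begin{aligned}
\frac{\|\varphi\|^2}p-\frac mt\langle r,u\rangle
&=\langle\rho_N,\varphi\rangle-m\langle\rho_T,u\rangle+\mu_1(\operatorname{tr}\Sigma-n\ell)\le0,\\
\frac{c\|\psi\|^2}b-\frac mt\langle r,v\rangle
&=c\langle\rho_Y,\psi\rangle-m\langle\rho_T,v\rangle+\mu_2(\|X\|^2-nq)\le0 .
\end{aligned}$$
That is,
$$\|\varphi\|^2\le\lambda\langle r,u\rangle,\qquad w\|\psi\|^2\le\lambda\langle r,v\rangle. \tag{10}$$

Next, $A_N-\rho_N-N=0$ and $u-\frac pt r=A_T-\rho_T-\frac ptT$. Hence
$$\begin{aligned}
m\big\langle u,\tfrac pt r-u\big\rangle
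&=\langle\varphi,A_N-\rho_N-N\rangle-m\big\langle u,A_T-\rho_T-\tfrac ptT\big\rangle\\
&\overset{(a)}=\big[\|A_N\|^2-m\|A_T\|^2\big]+(\ell-1)\big[\langle\rho_N,A\rangle-m\langle\rho_T,A\rangle\big]\\
&\qquad-\ell\big[\|\rho_N\|^2-m\|\rho_T\|^2\big]-p\mu_1(\operatorname{tr}\Sigma-n\ell)\\
&\overset{(b)}\ge\mu_1\big[\operatorname{tr}\Sigma^2-2\ell\operatorname{tr}\Sigma+n\ell^2\big]
=\mu_1\operatorname{tr}\big[(\Sigma-\ell I)^2\big]\ge0,
\end{aligned}$$
where (a) uses (9), and (b) uses (6)–(8) and $\ell\ge0$. Thus
$$\|u\|^2\le\frac pt\langle r,u\rangle. \tag{11}$$

**Step 4: $r=0$.** Put $f=E[r|N]$, $g=E[r|Y]$ and $r_0=E[r|Z_0]$. Because $r$ is a function of $T$, we also have $f=E[r|A,Z',Z_0]$ and $g=E[r|X,Z_0]$. It follows that $E[f|X,Z_0]=r_0$, so $f-r_0$ is orthogonal to $g$.

Moreover, $\langle r,f-r_0\rangle=\|f-r_0\|^2=\|f\|^2-\|r_0\|^2$ and $\langle r,g\rangle=\|g\|^2$. Bessel's inequality gives
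$$\|f\|^2-\|r_0\|^2+\|g\|^2\le\|r\|^2 .$$
Now $f$ is a zero-mean function of $A+Z$, so $r_0=E\big[E[f|Z]\,\big|\,Z_0\big]$. By (F4), $\|r_0\|^2\le\sigma\|f\|^2$. Hence
$$(1-\sigma)\|f\|^2+\|g\|^2\le\|r\|^2. \tag{12}$$

Suppose that $r\ne0$, and let $\theta=\langle r,u\rangle/\|r\|^2$. By (11) and the Cauchy–Schwarz inequality, $0\le\theta\le p/t$. We have
$$\theta\|r\|^2=\langle f,\varphi\rangle,\qquad(1-\theta)\|r\|^2=\langle r,v\rangle=\langle g,\psi\rangle .$$
The Cauchy–Schwarz inequality and (10) then give
$$\lambda\|f\|^2\ge\theta\|r\|^2,\qquad\lambda\|g\|^2\ge w(1-\theta)\|r\|^2 .$$
Substituting in (12),
$$\lambda\ge(1-\sigma)\theta+w(1-\theta)=1+\frac\sigma q(p-t\theta)\ge1,$$
which is a contradiction.

So $r=0$, that is, $\rho_T=-T/t$. The density of $T$ is smooth and positive, so $T\sim\mathcal N(0,tI)$. The minimum of $\Phi$ is therefore $D_p(N)+cD_b(Y)\ge0$. ∎

*Remarks.*

1. Equality holds in (4) when $A\sim\mathcal N(0,(p-1)I)$ and $X\sim\mathcal N(0,qI)$. Setting $\sigma=0$ gives the Shannon–Stam inequality for $N+X$. The coefficient $p$ of $D_p(N)$ does not grow with the overlap, and this makes the unknown jamming power cancel below.
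2. Arguing through an extremizer follows Geng and Nair [20]. The conditioning perturbation is an infinitesimal step of Eldan's stochastic localization [22]. Inequality (12) is a variance-drop estimate of the kind used in [12], combined with (F4).

**Corollary 2.** *Let $\sigma,p,q$ be as in Theorem 3, and let $U$ take finitely many values. Let $A$ and $X$ have finite second moments and be conditionally independent given $U$, with $\|X\|^2\le nq$. Define $Y,T$ as above, with noises independent of $(U,A,X)$. Put $z=q/p$, $c=(z+\sigma)(q+\sigma)/q$ and*
$$d=C(q/\sigma)-\tfrac1nI(X;Y|U),\qquad \tau=\tfrac1nh(T|U)-\tfrac12\log2\pi e(p+q).$$
*Then*
$$\tfrac1nI(X;T|U)\ge C(z)-cd-z\tau. \tag{13}$$

*Proof.* Apply (4), divided by $p$, to the recentred conditional laws, and average over $U$. This is $\Phi\ge0$ with $\lambda=1$. In (5) we now have $\mu_1=0$ and $\mu_2>0$, so the second moment of $A$ drops out and that of $X$ may be replaced by $nq$. What remains is
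$$\Big[\tfrac12\log2\pi ep-\tfrac1nh(N|U)\Big]+cd+(1+z)\tau\ge0 .$$
Since $I(X;T|U)=h(T|U)-h(N|U)$, the bracket equals $\frac1nI(X;T|U)-C(z)-\tau$. ∎

### B. Bounds on the key rate

Fix a sequence of codes achieving $(R_1,R_2)$, and drop the superscript $n$. Let $U=(W_1,K)$. Given $U$, the input $X_1$ is independent of $(W_2,X_2)$. Given $K$, the pair $(W_1,X_1)$ is independent of $(W_2,X_2)$. Both statements remain true if transmitter 1 knows the key, and so do the bounds below.

If $\sigma\le1$, let $\tilde Y=Y_1$. Otherwise let $\tilde Y$ be $Y_1$ plus independent $\mathcal N(0,(\sigma-1)I)$ noise. Put $d=C(P_2)-\frac1nI(X_2;Y_2|U)$. Fano's inequality gives $nR_2\le I(W_2;Y_2|U)+n\epsilon_n$, and so
$$0\le d\le C(P_2)-R_2+\epsilon_n. \tag{14}$$
Secrecy, and reliability at receiver 1, give
$$I(W_2;\tilde Y|U)\le I(W_2;Y_1)+H(W_1|Y_1)+H(K)\le nR_K+n\epsilon_n .$$
Therefore
$$\begin{aligned}
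I(X_2;\tilde Y|U)&=I(W_2;\tilde Y|U)+I(X_2;\tilde Y|W_2,U)\\
&\overset{(a)}\le nR_K+I(X_2;Y_2|W_2,U)+n\epsilon_n\\
&\overset{(b)}\le n\big[R_K+C(P_2)-d-R_2+\epsilon_n\big].
\end{aligned}\tag{15}$$
Step (a) holds because, given $(W_2,U)$, the channel from $X_2$ to $\tilde Y$ is a degraded version of the channel to $Y_2$. Step (b) uses the chain rule and Fano's inequality.

**Theorem 4.** *Let $\sigma\le1$, and let $(R_1,R_2)\in\mathcal C(R_K)$ with $R_1\le\bar R$. With $z=z(R_1)$,*
$$R_K+\max\Big\{1,\frac{z+\sigma}\omega\Big\}\big[C(P_2)-R_2\big]\ge C(z). \tag{16}$$

*Proof.* Apply Corollary 2 with $A=X_1$, $X=X_2$ and $p=p(R_1)$, so that $c=(z+\sigma)/\omega$. The quantities in (13) depend only on the two marginal channels, so $T$ and $Y$ may be identified with $Y_1$ and $Y_2$.

Fano's inequality and the conditional independence of the inputs given $K$ yield
$$nR_1\le I(W_1;Y_1|K)+n\epsilon_n\le\frac n2\log2\pi e(1+P_1+q)-h(Y_1|U)+n\epsilon_n .$$
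By (2), this says that $\tau\le\epsilon_n$. Combining (13) and (15),
$$R_K+\big[C(P_2)-R_2\big]+(c-1)d\ge C(z)-\epsilon_n .$$
By (14), $(c-1)d\le(c-1)^+[C(P_2)-R_2+\epsilon_n]$. Letting $n\to\infty$ gives (16). ∎

**Theorem 5.** *Let $\sigma>1$, $R_2=C(P_2)$ and $R_1=\min\{C(P_1),\,C(P_1+q)-C(P_2)\}$. If $(R_1,R_2)\in\mathcal C(R_K)$, then $R_K\ge C(P_2)$.*

*Proof.* By Fano's inequality,
$$nR_1+I(X_1;Y_1|U)\le I(X_1;Y_1|K)+n\epsilon_n .$$
The information on the right is at most $nC(P_1)$. It also equals $I(X_1,X_2;Y_1|K)-I(X_2;Y_1|X_1,K)$. Since $\sigma>1$, this is at most
$$nC(P_1+q)-I(X_2;Y_2|K)\le nC(P_1+q)-nC(P_2)+n\epsilon_n .$$
Hence $I(X_1;\tilde Y|U)\le I(X_1;Y_1|U)\le n\epsilon_n$.

Apply Corollary 2 to $A=X_1/\sqrt\sigma$ and $X=X_2/\sqrt\sigma$, with $(1,1,P_2)$ in place of $(\sigma,p,q)$. Then $T=\tilde Y/\sqrt\sigma$ and $z=P_2$. By (14), $d\le\epsilon_n$. Also
$$h(T|U)=I(X_1;\tilde Y|U)+h(T|X_1,U)\le n\epsilon_n+\frac n2\log2\pi e(1+P_2),$$
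so $\tau\le\epsilon_n$. Now (13) and (15) give $R_K\ge C(P_2)-\epsilon_n$. ∎

## V. Exact Key Rates and Their Scaling

### A. The key needed for full rate

**Theorem 6.** *Let $\sigma\le1$ and $0\le R_1\le\bar R$. Then $(R_1,C(P_2))\in\mathcal C(R_K)$ if and only if*
$$R_K\ge\kappa(R_1)\triangleq C(z(R_1))=-\frac12\log\Big(1-\frac{q\,2^{2R_1}}{1+P_1+q}\Big). \tag{17}$$

*Proof.* Sufficiency is Corollary 1. Necessity is Theorem 4 with $R_2=C(P_2)$. ∎

### B. The cost of a shorter key

Let $R_2^*(R_1,R_K)$ be the largest $R_2$ with $(R_1,R_2)\in\mathcal C(R_K)$.

**Theorem 7.** *Let $\sigma\le1$ and $0\le R_1\le\bar R$, and consider the identity*
$$R_2^*(R_1,R_K)=C(P_2)-\big[\kappa(R_1)-R_K\big]^+. \tag{18}$$

1. *If $z(R_1)\le\omega-\sigma$, then (18) holds for every $R_K\ge0$.*
2. *If $z(R_1)>\omega^2$ and $0<R_1<\bar R$, then (18) fails for every $R_K<\kappa(R_1)$.*
3. *Identity (18) holds for all $R_1\in[0,\bar R]$ and all $R_K\ge0$ if and only if $q\le\omega^2$.*

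*Proof.* In part 1 the maximum in (16) equals 1. So (16) and $R_2\le C(P_2)$ match Corollary 1. Part 2 is Theorem 2.

For part 3, note that $z(R_1)$ increases continuously to $z(\bar R)=q$, and that $q+\sigma=q/\omega$. If $q\le\omega^2$, then $z+\sigma\le q/\omega\le\omega$, so part 1 applies throughout. If $q>\omega^2$, part 2 applies to $R_1$ slightly below $\bar R$. ∎

*Remark.* Wherever Theorem 6 or part 1 of Theorem 7 applies, nothing is gained by structured jamming, by giving the key to transmitter 1 as well, or by splitting the key between common and private messages as in [1].

### C. The key that makes secrecy free

**Theorem 8.** *For every $\sigma>0$, $\mathcal C(R_K)=\mathcal C_\infty$ if and only if $R_K\ge C(\min\{q,P_2\})$.*

*Proof.* First let $\sigma\le1$. The pair $(\bar R,C(P_2))$ lies in $\mathcal C_\infty$, and by Theorem 6 it requires $R_K\ge C(q)$.

Conversely, let $(R_1,R_2)\in\mathcal C_\infty$ and $\epsilon>0$. By Fano's inequality there are $k$ and independent admissible inputs with $I(X_i^k;Y_i^k)\ge k(R_i-\epsilon)$ for $i=1,2$. They satisfy $I(X_2^k;Y_1^k|X_1^k)\le kC(q)$. If $R_K\ge C(q)$, Theorem 1 with $V=X_1^k$ achieves both rates to within $\epsilon$.

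Now let $\sigma>1$. The pair in Theorem 5 lies in $\mathcal C_\infty$, because receiver 1 can decode both messages. So $R_K\ge C(P_2)$ is necessary. It is sufficient by the one-time pad. ∎

The proof does not need a description of $\mathcal C_\infty$. The threshold does not depend on $P_1$, however much jamming power is available.

### D. Scaling behaviour

Let $\sigma\le1$, and let user 1 give up $\Delta\in(0,\bar R]$ bits. By (17),
$$\kappa(\bar R-\Delta)=-\tfrac12\log\Big(1-\frac q{1+q}2^{-2\Delta}\Big)<-\tfrac12\log\big(1-2^{-2\Delta}\big). \tag{19}$$
So half a bit of user 1's rate replaces all but at most half a bit of the key, however large the INR.

Following [1], take $P_1=P_2=\mathrm{SNR}$ and $q=\mathrm{SNR}^\alpha$, and write $\gamma=R_K/(\frac12\log\mathrm{SNR})$.

**Corollary 3.** *Fix $0<\alpha<1$ and let $\mathrm{SNR}\to\infty$.*

1. *The least $\gamma$ that attains $(\bar R,C(P_2))$ tends to $\alpha$.*
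2. *For fixed $\Delta>0$, the least key rate that attains $(\bar R-\Delta,C(P_2))$ tends to $-\frac12\log(1-2^{-2\Delta})$.*
3. *For fixed $\Delta$ and all large SNR, (18) at $R_1=\bar R-\Delta$ holds for every key rate if $\Delta>\frac12$. It fails for every key rate below $\kappa(R_1)$ if $0<\Delta<\frac12$.*

*Proof.* The first two parts follow from (17) and (19). For the third, $\omega\to1$, $\sigma\to0$ and $z(\bar R-\Delta)\to1/(2^{2\Delta}-1)$. Apply parts 1 and 2 of Theorem 7. ∎

## VI. Numerical Results

The table evaluates the formulas with unit direct gains and $P_1=P_2=100$, the setting of the rate-region plots in [1]. The full rate of user 2, and hence the key rate of a one-time pad, is 3.329 bits.

| $h_{21}$ | $\bar R$ | $\kappa(0)$ | $\kappa(\bar R)$ | (18) proved for all $R_K$ | (18) fails for $R_K<\kappa(R_1)$ |
|---|---|---|---|---|---|
| 0.1 | 2.836 | 0.007 | 0.500 | $R_1\le2.828$ | $2.830\le R_1<\bar R$ |
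| 0.3 | 1.730 | 0.062 | 1.661 | $R_1\le1.266$ | $1.299\le R_1<\bar R$ |
| 0.6 | 0.944 | 0.220 | 2.605 | $R_1\le0.278$ | $0.457\le R_1<\bar R$ |
| 0.8 | 0.672 | 0.354 | 3.011 | not covered | $0.177\le R_1<\bar R$ |

Theorem 6 applies in every row, for all $R_1\le\bar R$. For $h_{21}=0.6$, the least key rates at $R_1=0.25,\ 0.5,\ 0.75,\ 0.9$ are $0.335,\ 0.538,\ 0.981,\ 1.778$ bits. The outer bounds of [1] require only about 0.22 bit at each of these points.

## VII. Conclusion

Under weak interference, the key that user 2 needs for secret transmission at full rate has been found exactly as a function of the rate of user 1. A shorter key costs user 2 one bit per missing bit whenever $z\le\omega-\sigma$. For both weak and strong interference, secrecy is free precisely when $R_K\ge C(\min\{\mathrm{INR},\mathrm{SNR}_2\})$.

The whole secrecy capacity region has not been determined. For keys below these thresholds, the boundary remains open here when $z>\omega-\sigma$, when $R_1>\bar R$, and under strong interference. Theorem 2 shows that (18) cannot be the answer in general.
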